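# PREDICTING THE POINT FOUND BY THE METHOD OF SUCCESSIVE PROJECTION

Claude

*Autonomous unpublished manuscript*

This article asks whether the point to which successive projection converges can be located without running the method. We treat finite consistent systems of rational linear inequalities, in exact arithmetic. Let $d$ be the distance from the starting point to the solution set. If the farthest half-space or the largest residual is selected at each step, the limit can be located to within $cd$ in polynomial time for every $c>1/\sqrt2$. For every $c<1/\sqrt2$, each deterministic algorithm needs exponential time in the worst case. This lower bound uses no unproved hypothesis, and it holds with the numbers of unknowns and inequalities fixed in terms of $c$. For the cyclic order, by contrast, every $c>0$ is attainable in polynomial time.

An **instance** consists of a rational point $x_0\in\mathbb R^\nu$ and half-spaces
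$$A_i=\{x: r_i(x)\le0\},\qquad r_i(x)=(a_i,x)-b_i\qquad(i=1,\dots,m),$$
with rational coefficients, $a_i\ne0$, and $R=\bigcap A_i\ne\emptyset$. Write $L$ for its binary length, $\rho$ for distance, $P_i$ for the projection onto $A_i$, and $p$ for the point of $R$ nearest to $x_0$, so that $d=\|x_0-p\|$. Bregman [1] studied the process $x_{n+1}=P_{i(n)}x_n$ under three rules:

- the **cyclic rule**, $i(n)=1,\dots,m,1,\dots$;
- the **distance rule**, in which $i(n)$ maximizes $\rho(x_n,A_i)$;
- the **residual rule**, in which $i(n)$ maximizes $r_i(x_n)$.

We call the last two **greedy**; for linear inequalities they go back to [2, 3]. By Theorems 1–3 of [1], each sequence converges to some $x^*\in R$. A rational point $\hat x$ will be called a **$c$-prediction** for a rule if $\|\hat x-x^*\|\le cd$ for at least one way of breaking ties. Running times are counted on a Turing machine.

We begin with two known facts.

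**Lemma 1.** *If $P$ is the projection onto a closed convex set containing $z$, then*
$$(x-Px,\,z-Px)\le0,\qquad \|Px-z\|^2+\|x-Px\|^2\le\|x-z\|^2.$$
*Moreover, $\rho(x,R)\le2^{O(L)}\max_i\rho(x,A_i)$ for all $x$.*

The first part is in [1]. The second is Hoffman's bound [4], with the constant estimated by subdeterminants [5].

**Corollary 1.** *For any rule and any $z\in R$,*
$$\|x_n-p\|^2+\sum_{j<n}\|x_{j+1}-x_j\|^2\le d^2,\qquad \|x^*-z\|\le\|x_n-z\|,\qquad \|x^*-x_n\|\le2\rho(x_n,R).$$

**Corollary 2.** *Let $0<\varepsilon\le1$. Under each of the three rules, $\|x_n-x^*\|\le\varepsilon d$ once $n\ge2^{O(L)}\log(2/\varepsilon)$. For fixed $c>0$, a $c$-prediction can be found in time $2^{O(L)}$.*

Indeed, a greedy step or a cyclic sweep from $x$ has length at least $2^{-O(L)}\max_i\rho(x,A_i)$. It therefore multiplies $\rho(x,R)^2$ by at most $1-2^{-O(L)}$. Each step lengthens the common denominator of the coordinates by $O(L)$ digits.

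The process can really take exponentially many steps [6]. On the other hand, convex quadratic programs can be solved exactly in polynomial time [7]. Thus $p$ is easy to find, and by Corollary 1 it is a $1$-prediction. We determine how much better one can do.

**1.** Consider first the cyclic rule.

**Theorem 1.** *For the cyclic rule and rational $0<\varepsilon\le1$, an $\varepsilon$-prediction can be computed in time polynomial in $L$ and $1/\varepsilon$.*

Here and in Theorem 2 we may take $1/\varepsilon$ to be an integer. Put $T=P_m\cdots P_1$, $F=I-T$ and $z_n=T^nx_0$. We shall replace long runs of sweeps by implicit steps, for which the following estimate is needed.

**Lemma 2.** *If $n=2^J$ and $J\ge1$, then $\|Fz_n\|\le5m^{3/2}\sqrt J\,d/n$.*

**Proof.** To a point $x$ attach $v=(v^1,\dots,v^m)$, where $v^i=P_{i-1}\cdots P_1x-P_i\cdots P_1x$. Then $Fx=\sum v^i$. Put $B(v,v')=\sum_{j\le i}(v^i,v'^j)$, so that
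$$|B(v,v')|\le m\|v\|\|v'\|,\qquad 2B(v,v)=\|v\|^2+\Big\|\sum v^i\Big\|^2.$$
Let $v'$ be attached to $x'$. Apply Lemma 1 to the $i$-th projection with $z=P_i\cdots P_1x'$, and sum over $i$. This gives
$$(Fx,\,x'-x)\le B(v,\,v'-v).\tag{1}$$
Adding (1) to the same inequality with $x,x'$ interchanged, we obtain
$$\|Tx-Tx'\|^2+\|v-v'\|^2\le\|x-x'\|^2.\tag{2}$$
Directly from (1) we also obtain
$$\|Tx-x'\|^2-\|x-x'\|^2\le2B(v,v')-\|v\|^2\le2m^2\|v'\|^2-\tfrac12\|v\|^2.\tag{3}$$

Let $v_k$ be attached to $z_k$. By (2) with $x'=p$, we have $\sum\|v_k\|^2\le d^2$. Choose $s<n/2$ with $\|v_s\|^2\le r^2:=2d^2/n$. Summing (3) with $x'=z_s$, and then summing (2), we find for every $h\ge1$
$$\|z_{s+h}-z_s\|^2+\tfrac12\sum_{s\le k<s+h}\|v_k\|^2\le2m^2hr^2,\qquad \sum_{k\ge s}\|v_{k+h}-v_k\|^2\le2m^2hr^2.\tag{4}$$

Set $\beta(h)=\sum_{k\ge s}B(v_{k+h},v_k-v_{k+h})$. Each term is at most $\frac m2(\|v_k\|^2+\|v_{k+h}\|^2)$, so $\beta(h)\le md^2$. By bilinearity,
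$$2\beta(h)-\beta(2h)=\sum_{k\ge s}B(v_{k+h}-v_{k+2h},\,v_k-v_{k+h})+\sum_{s\le k<s+h}B(v_{k+h},\,v_k-v_{k+h}).$$
By (4), the two sums are at most $2m^3hr^2$ and $4m^3hr^2$. Hence $\beta(h)/h\le\beta(2h)/(2h)+3m^3r^2$. Doubling $h$ from $1$ to $n/2$ gives
$$\beta(1)\le3(J-1)m^3r^2+mr^2.$$

Write $f_k=Fz_k$. By (1), $\sum_{k\ge s}(f_{k+1},f_k)\le\beta(1)$. By (4), $\sum_{k\ge s}\|f_{k+1}-f_k\|^2\le2m^3r^2$. Consequently
$$\sum_{k\ge s}\|f_k\|^2\le2\beta(1)+2m^3r^2\le6Jm^3r^2.$$
The norms $\|f_k\|$ do not increase, by (2). Thus $\|f_n\|^2\le24Jm^3d^2/n^2$. ∎

**Proof of Theorem 1.** For $\tau>0$ let $U_\tau=(I+\tau F)^{-1}$. The point $y=U_\tau x$ is the fixed point of the contraction $y\mapsto(x+\tau Ty)/(1+\tau)$. It follows that $U_\tau$ is nonexpansive and $\|U_\tau x-x\|\le\tau\|Fx\|$. We claim that
$$\|T^nx-U_\tau^kx\|^2\le\big[(n-k\tau)^2+k\tau(1+\tau)\big]\|Fx\|^2.\tag{5}$$
This holds if $n=0$ or $k=0$. Otherwise, the left side $\alpha_{n,k}$ satisfies
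$$\alpha_{n,k}\le(\alpha_{n,k-1}+\tau\alpha_{n-1,k})/(1+\tau)$$
by convexity. The right side satisfies the same relation with equality, so (5) follows by induction.

By Corollary 2, choose $E=O(L+\log(1/\varepsilon))$ with $\|z_n-x^*\|\le\varepsilon d/2$ for $n\ge2^E$. Let $k$ be the least power of two with $k\ge200m^3E^3/\varepsilon^2$. Compute $\hat z_k=z_k$ directly. If $k\ge2^E$, we are done. Otherwise put
$$\hat z_{2n}=U_{n/k}^k\hat z_n\qquad(n=k,2k,\dots,2^{E-1}).$$
By (5) and Lemma 2, each doubling increases the error $\|\hat z_n-z_n\|$ by at most
$$(n+n^2/k)^{1/2}\|Fz_n\|\le5m^{3/2}(2E/k)^{1/2}d.$$
The total is at most $\varepsilon d/2$. Hence $\hat z_{2^E}$ is an $\varepsilon$-prediction.

It remains to compute $y=U_\tau x$. Write the displacements in the sweep from $y$ as $\mu_ia_i$. Then $y=x-\tau\sum\mu_ia_i$, and $\mu$ is characterized by
$$\mu\ge0,\qquad Q\mu-r(x)\ge0,\qquad(\mu,\,Q\mu-r(x))=0.$$
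Here $r(x)=(r_i(x))_i$ and $Q=\tau G+G'$, where $G$ is the Gram matrix of the $a_i$ and $G'$ is its lower triangle, including the diagonal. The symmetric part of $Q$ is positive definite. Thus $\mu$ is found by minimizing the convex quadratic $(\mu,Q\mu-r(x))$ under the two inequalities.

On its support, $\mu$ solves a nonsingular linear system. So $y$ is obtained from $x$ by an affine map of polynomial binary length, and each implicit step adds only polynomially many digits. ∎

Estimates of type (5) come from nonlinear semigroup theory [8]. For subspaces, the bound $\|Fz_n\|=o(1/n)$ is due to Badea and Seifert [9]; for convex sets, the bound $o(n^{-1/2})$ is given in [10].

**2.** Now let the rule be greedy. A step then depends discontinuously on the current point, and the preceding argument fails. We compare the process instead with projections onto shrinking level sets, as in Moreau's catching-up scheme [11].

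**Theorem 2.** *For either greedy rule and rational $0<\varepsilon\le1$, one can compute, in time polynomial in $L$ and $1/\varepsilon$, a point $\hat x$ such that*
$$\|\hat x-x^*\|\le(1/\sqrt2+5\varepsilon)\,d$$
*for every way of breaking ties.*

**Proof.** We may assume $x_0\notin R$. The rule maximizes $\gamma_ir_i$, where $\gamma_i=1$ or $\gamma_i=1/\|a_i\|$. Choose rational $\tilde\gamma_i\in[\gamma_i,(1+\varepsilon)\gamma_i]$ of polynomial length, and put
$$f=\max_i\tilde\gamma_ir_i,\qquad\lambda_k=(1+\varepsilon)^{-k}f(x_0),\qquad R_k=\{x:f(x)\le\lambda_k\}.$$
Since $f(x_0)\le2^{O(L)}d$, Lemma 1 gives $K=O((L+\log(1/\varepsilon))/\varepsilon)$ such that every point of $R_K$ is within $\varepsilon d$ of $R$.

Let $y_0=x_0$, let $y_{k+1}$ be the projection of $y_k$ onto $R_{k+1}$, and set
$$\hat x=(p+y_K)/2.$$
This requires $K+1$ convex quadratic programs. Each $y_{k+1}$ is an affine function of $(y_k,\lambda_{k+1})$ with coefficients of polynomial length, determined by the active inequalities. The total time is therefore polynomial.

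Take any greedy sequence. Starting from $(n,k)=(0,0)$, change the pair as follows until $k=K$.

If $x_n\in R_{k+1}$, increase $k$ by one. By Lemma 1, $\|x_n-y_k\|$ does not increase.

If $x_n\notin R_{k+1}$, increase $n$ by one. For $i=i(n)$ we have
$$\tilde\gamma_ir_i(y_k)\le\lambda_k\le(1+\varepsilon)f(x_n)\le(1+\varepsilon)^2\tilde\gamma_ir_i(x_n).$$
Since $x_{n+1}=x_n-r_i(x_n)a_i/\|a_i\|^2$, it follows that
$$\|x_{n+1}-y_k\|^2-\|x_n-y_k\|^2=\frac{2r_i(x_n)r_i(y_k)-r_i(x_n)^2}{\|a_i\|^2}\le(1+6\varepsilon)\|x_{n+1}-x_n\|^2.$$

Because $x_n\to x^*\in R$, we arrive at a pair $(n,K)$ with $x_n\in R_K$. By Corollary 1,
$$\|x_n-y_K\|^2\le(1+6\varepsilon)\big(d^2-\|x_n-p\|^2\big).$$
Therefore
$$\|x_n-\hat x\|^2\le\tfrac12\big(\|x_n-p\|^2+\|x_n-y_K\|^2\big)\le\tfrac12(1+6\varepsilon)d^2.$$
Finally, $\|x^*-x_n\|\le2\varepsilon d$ by Corollary 1. ∎

**3.** Our main result is that the constant $1/\sqrt2$ cannot be lowered.

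**Theorem 3.** *For every $0<c<1/\sqrt2$ there are integers $m,\nu$ and a number $\alpha>0$ with the following property. Fix either greedy rule. Any deterministic algorithm that returns a $c$-prediction for all instances with $m$ inequalities and $\nu$ unknowns takes more than $2^{\alpha L}$ steps on infinitely many of them.*

By Corollary 2, the worst-case cost of a $c$-prediction in this range is thus exponential in $L$. Running the method is optimal up to the constant in the exponent.

By a **machine** we mean a deterministic automaton with two binary stacks, whose input is initially on the first stack. Machines simulate Turing machines with polynomial overhead. Let $e_1,e_2,\dots$ be the coordinate vectors. The following statement is proved in Sections 4 and 5.

**Lemma 3.** *Fix a machine with halting states $1,\dots,k$ and a rational $\kappa\in(0,1/\sqrt2)$. To each word $\sigma$ of length $n$ one can assign, in polynomial time, an instance $I(\sigma)$ such that:*

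*(a) $m$ and $\nu$ do not depend on $\sigma$, $L=O(n)$, and $d\le1+O(2^{-n})$;*

*(b) if $n$ is sufficiently large and the machine halts on $\sigma$ in state $i$ within $2^n$ steps, then*
$$\|x^*-\kappa e_i\|\le\sqrt{1-2\kappa^2}$$
*for both greedy rules and every way of breaking ties.*

**Proof of Theorem 3.** Choose $\kappa$ close to $1/\sqrt2$, and then $c'$ and $k$, so that
$$c+\sqrt{1-2\kappa^2}<c'<\kappa\sqrt{1-1/k}.$$
For any $\hat x$, the mean of $\|\hat x-\kappa e_i\|^2$ over $i=1,\dots,k$ is at least $\kappa^2(1-1/k)$. Hence
$$\max_i\|\hat x-\kappa e_i\|>c'.\tag{6}$$

We apply Lemma 3 to a universal machine $\mathcal U$. Its input $\sigma$ is the self-delimiting code of a Turing machine $\mathcal D$, followed by padding. It simulates $\mathcal D$ on $\sigma$, and halts in state $i$ if $\mathcal D$ outputs $i\in\{1,\dots,k\}$. This fixes $m$, $\nu$ and the map $I$.

Now we diagonalize, as in the time hierarchy theorem [12]. Given a prediction algorithm $\mathcal A$, let $\mathcal D$ construct $I(\sigma)$, obtain $\hat x$ from $\mathcal A$, and output an index attaining the maximum in (6). Let $\sigma$ be the code of $\mathcal D$ padded to length $n$, and suppose $\mathcal A$ takes $t$ steps on $I(\sigma)$. Then $\mathcal U$ halts on $\sigma$, in some state $i$, within $C(n+t)^b$ steps. Here $C$ depends on $\mathcal A$, but $b$ does not.

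Suppose $n$ is large and $C(n+t)^b\le2^n$. Lemma 3 then gives
$$\|\hat x-\kappa e_i\|\le cd+\sqrt{1-2\kappa^2}<c',$$
contrary to the choice of $i$. Therefore $t>2^{n/(2b)}$ for all large $n$. Since $L=O(n)$, the theorem follows. ∎

**4.** We first simulate a machine by projections onto hyperplanes whose order is partly prescribed. The scheme is that of Remark 2 in [1].

A **program** is a cyclic list of finite nonempty sets $D_0,\dots,D_{N-1}$ of rational unit vectors in $\mathbb R^q$, with $N\ge3$. We require that no two vectors in the whole list be parallel, and that vectors from consecutive sets be orthogonal. To **execute** $D_l$ at $y$ is to choose $a\in D_l$ maximizing $|(a,y)|$ and replace $y$ by $y-(a,y)a$. A **round** executes $D_0,\dots,D_{N-1}$ in turn.

**Lemma 4.** *For every machine with halting states $1,\dots,k$, there are a program and a rational encoding $y(C)\in[0,1]^q$ of its configurations with these properties.*

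*(a) For $\lambda>0$, a round carries $\lambda y(C)$ to a positive multiple of $y(C')$, however ties are broken. Here $C'$ is the next configuration, and $C'=C$ after halting.*

*(b) For $i\le k$, the coordinate $y_i(C)$ is the indicator of halting state $i$.*

*(c) For an input of length $n$, the code of the initial configuration has length $O(n)$ and is computable in polynomial time.*

**Proof.** We use the encoding of Siegelmann and Sontag [13]; see also [14]. The **state coordinates** consist of the indicators of the states, the constant $1$, and one number $s=\sum_j(2b_j+1)4^{-j}$ for each stack $b_1b_2\dots$. All other coordinates of $y(C)$ are zero. This gives (b) and (c).

Put $\chi(t)=\min(1,\max(0,t))$. Then $\chi(4s)$ indicates that the stack is nonempty, and $\chi(4s-2)$ is its top bit. Popping gives $4s-2b_1-1$, and pushing $b$ gives $(s+2b+1)/4$. The indicator $\iota$ of each case of the transition table is a minimum of bits and their complements. A new value $t\in[0,1]$ is selected in that case by $\min(\iota,\chi(t))$, and we sum over the cases.

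Thus one transition is computed by a fixed circuit of rational linear combinations and minima. Constants are read from the constant coordinate, so the circuit is positively homogeneous. Its intermediate values are bounded on codes. By adding and later subtracting a large multiple of the constant coordinate, we may assume that both arguments of every minimum are nonnegative.

We realize the circuit by projections. Throughout, every value computed so far will be a fixed rational linear form in the current coordinates.

*Writing a linear form.* Suppose the coordinate along $e$ is zero and does not occur in the form $(g,y)$. For small rational $\zeta>0$, the four-square theorem gives a rational unit vector
$$a=2\zeta g-\tfrac12e+g',$$
where $g'\ne0$ is supported on four new coordinates. Executing $\{a\}$ writes $\zeta(g,y)$ in the coordinate $e$. The old coordinates undergo the invertible rational map $I-4\zeta^2gg^{\mathsf T}$, so previous values remain linear forms in them. This map tends to the identity as $\zeta\to0$. We can therefore write several forms in the same old coordinates into different targets with one common factor $\zeta$, re-expressing the remaining forms after each step.

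*Taking a minimum.* Write both arguments, with a common factor $\zeta$, into new coordinates $e,e'$. Executing $\{e,e'\}$ erases the larger one. The sum of the two coordinates is then $\zeta$ times the minimum, even in case of a tie.

*Closing the round.* Write the outputs of the circuit into new coordinates. Erase each state coordinate by executing its coordinate vector, and write the outputs back into the state coordinates with a common positive factor. Then erase all the other coordinates. For a pair $e,e'$ used in a minimum, do this by executing $\{(3e+4e')/5\}$ and then $\{(4e-3e')/5\}$.

This proves (a). Each coordinate vector occurs at most once. Each writing vector has nonzero components both on its target and on coordinates not used before. Hence no two vectors are parallel. Finally, insert between each two consecutive sets a singleton containing a new coordinate vector. This changes nothing and ensures orthogonality. ∎

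**5.** We now prove Lemma 3. The instance has two groups of inequalities. The first forces a greedy rule to execute the program for more than $2^n$ rounds. The second converts the answer, which may by then be doubly exponentially small, into a displacement of length $\kappa$. It uses the slow drift produced by nearly opposite half-spaces, a mechanism familiar from [6, 15].

*The path.* We need rational points $Q_j=(u_j,t_j)$, $0\le j\le M$, with
$$1>u_0>\dots>u_M>0,\qquad0=t_0<\dots<t_M=\kappa,\qquad u_M^2<1-2\kappa^2,$$
such that
$$u_j>2\eta_jt_j,\qquad\text{where }\ \eta_j=\frac{t_j-t_{j-1}}{u_{j-1}-u_j}\quad(1\le j\le M).\tag{7}$$
For small $\varepsilon>0$, the function $U(t)=(1-\varepsilon-\varepsilon t-2t^2)^{1/2}$ is positive on $[0,\kappa]$ and satisfies $-UU'=2t+\varepsilon/2$. A sufficiently fine polygon inscribed in its graph therefore satisfies (7). A small perturbation makes its vertices rational.

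Fix a rational $\delta>0$ with $u_j-2\eta_jt_j>2\delta$ for all $j\ge1$. Put $\Theta(u,t)=u+\delta t^2$, and define affine functions
$$G_j(u,t)=\Theta(Q_j)+2(u-u_j)-2\eta_j(t-t_j),$$
$$g_j^+(u,t)=\Theta(u,t)-\delta(t-t_{j-1})^2,\qquad g_j^-=G_j-g_j^+.$$
In both $g_j^\pm$ the coefficient of $u$ is $1$, and the coefficient of $t$ is at most $2\delta t_j$. Also
$$g_1^+=u,\qquad g_j^-(u,t)\le u-\delta,\qquad G_j(0,t)<0\qquad(t\ge0).\tag{8}$$
The segment from $Q_{j-1}$ to $Q_j$ has direction $(-1,\eta_j)$. Along it the derivative of $G_j-\Theta$ is $-1-2\eta_j^2-2\delta t\eta_j<0$. Hence
$$G_j\ge\Theta\ \text{ on }[Q_{j-1},Q_j],\quad\text{with equality only at }Q_j.\tag{9}$$

*The instance.* Put
$$\theta=\frac{2^{n+1}}{4^n+1},\qquad\bar\theta=\frac{4^n-1}{4^n+1},$$
so that $\theta^2+\bar\theta^2=1$. From now on $n$ is large, and all implied constants depend only on the machine and $\kappa$.

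The unknowns are $v_1,\dots,v_k,u\in\mathbb R$, $w\in\mathbb R^{2N}$, $y\in\mathbb R^q$, and $h_{ij}\in\mathbb R^2$ for $1\le i\le k$, $1\le j\le M$. The vector $e_i$ corresponds to $v_i$.

Divide the coordinates of $w$ into $N$ pairs, and let $E_l$ be the indicator vector of pair $l$, with indices modulo $N$. Set
$$s_l=\tfrac12(E_l-E_{l+1}),\qquad\omega_l=E_l-\frac1N\sum_jE_j.$$
Then $\|s_l\|=1$ and $\omega_{l+1}=\omega_l-2s_l$. The product $(s_j,\omega_l)$ equals $1$ for $j=l$, equals $-1$ for $j=l-1$, and vanishes otherwise. Define
$$\varphi=\theta(u-u_0/2),\qquad S_l=\varphi+\bar\theta\,(s_l,w).$$
The gradient of $S_l$ is a unit vector. For $j\ge2$, let $H_{ij}$ be the sum of the two coordinates of $h_{ij}$. For $j=1$, let it be that sum plus $\theta[(s_0,w)+y_i/4]$. The system is
$$S_l\pm(a,y)\le0\qquad(0\le l<N,\ a\in D_l),\tag{10}$$
$$\theta g_j^\pm(u,v_i)\pm H_{ij}\le0\qquad(1\le i\le k,\ 1\le j\le M),\tag{11}$$
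with the two signs in (11) agreeing. We label the inequalities (11) by $(i,j,\pm)$, and call the inequalities $(i,1,+)$ **triggers**. The starting point is
$$v=0,\quad u=1,\quad w=\varphi\,\omega_0,\quad y=\theta^3y(C_0),\quad h=0,$$
where $C_0$ is the initial configuration on $\sigma$.

For $v\ge0$, take $u=0$, $w=0$, $y=0$, and choose $h$ so that $H_{ij}=-\theta g_j^+(0,v_i)$. By (8), this is a solution. In particular,
$$\rho(0,R)=O(\theta),\qquad\rho(\kappa e_i,R)=O(\theta).\tag{12}$$
Part (a) of Lemma 3 follows.

Both greedy rules maximize a **score**: either the residual, or the residual multiplied by $\sqrt2$ and divided by the length of the normal. Every normal has squared length $2+O(\theta^2)$. In the part of the process examined below, every residual is $O(\theta)$. Thus scores differ from residuals by $O(\theta^3)$. Moreover, all normals in (10) have exactly the same length, and so do the normals of all triggers. Within each of these two families, scores are ordered exactly as residuals.

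*Execution of the program.* Suppose for the moment that only (10) is present and that $3u_0/4\le u\le1$. Then $\varphi$ lies between two positive multiples of $\theta$. We claim that the steps come in pairs, the pairs executing $D_0,D_1,\dots$ exactly, and that before the pair for $D_l$
$$w=\varphi\,\omega_l+O(\theta^3),\qquad y=O(\theta^3).\tag{13}$$

Assume (13). Up to $O(\theta^3)$, we have $S_l=2\varphi$ and $S_j\le\varphi$ for $j\ne l$. The rule therefore selects an inequality $S_l\pm(a,y)\le0$ with $a\in D_l$ maximizing $|(a,y)|$. After this step
$$w=\tfrac12\varphi(\omega_l+\omega_{l+1})+O(\theta^3),\qquad y=\mp\varphi a+O(\theta^3).\tag{14}$$

The normals $\nabla S_l+a$ and $\nabla S_l-a$ are orthogonal. So the inequality with the same $a$ and the opposite sign still has residual $2\varphi+O(\theta^3)$. Those belonging to $D_{l+1}$ have residual $\frac32\varphi+O(\theta^3)$, since $D_{l+1}\perp a$. Any other vector $a'$ gives at most $(1+|(a,a')|)\varphi+O(\theta^3)$, where $|(a,a')|<1$. Hence the opposite sign is selected next.

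By orthogonality, the two steps together are exactly the projection onto $\{S_l=0,\ (a,y)=0\}$:
$$y\mapsto y-(a,y)a,\qquad u\mapsto u-\theta S_l,\qquad w\mapsto w-\bar\theta S_ls_l.$$
Thus $D_l$ is executed without error, and $\|y\|$ does not increase.

It remains to check that the error in (13) does not accumulate. The vector $\xi=w-\varphi\omega_l$ lies in $V=\operatorname{span}\{s_j\}$. As long as $\|\xi\|\le\theta$, the displayed map replaces it by
$$\xi-(s_l,\xi)s_l+O(\theta^3),$$
with a constant independent of the one in (13). The product of the $N$ projections $I-s_ls_l^{\mathsf T}$ is a strict contraction of $V$, since no nonzero vector of $V$ is orthogonal to all $s_l$. Initially $\xi=0$. Summing a geometric series gives $\xi=O(\theta^3)$ uniformly, and the claim follows.

*Reading the answer.* Now restore (11), and follow the process until one of these inequalities is first selected. Up to that time $v=0$ and $h=0$, so the residual of trigger $i$ is
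$$\theta u+\theta[(s_0,w)+y_i/4].\tag{15}$$
By (13) and (14), the bracket is $\varphi+O(\theta^3)$ at the start of a round. At all other moments it is at most $\frac34\varphi+O(\theta^3)$. The largest residual in (10) is always $2\varphi+O(\theta^3)$. Put
$$\Delta=\theta u+\theta\varphi-2\varphi=\theta(u_0-u+\varphi).$$
The best trigger score minus the best score in (10) is then $\Delta+O(\theta^3)$ at the start of a round. At other moments it is at most $\Delta-\theta\varphi/4+O(\theta^3)$. One step changes $\Delta$ by $O(\theta^3)$.

Suppose a round begins with an inequality from (10). Then $\Delta\le O(\theta^3)$ throughout that round and at the start of the next. Since $\theta\varphi$ has order $\theta^2$, no trigger interrupts the round. Also $u>u_0$ at all these moments, as at the starting point, and so $2\varphi>\theta u$. The remaining inequalities (11) have residuals at most $\theta(u-\delta t_1^2)+O(\theta^2)$, so they are not selected either.

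Each round lowers $u$ by an amount between two positive multiples of $\theta^2$. Consequently a trigger is eventually selected, and this first happens at the start of a round. At that moment $\Delta=O(\theta^3)$, so $u=u_0+O(\theta)$. The number of completed rounds has order $\theta^{-2}$ and exceeds $2^n$.

Under the hypothesis of Lemma 3(b), the simulated machine has therefore halted in state $i$. By Lemma 4, $y_i>0$, while $y_{i'}=0$ for the other $i'\le k$. By (15), the selected trigger is $(i,1,+)$.

*Motion along the path.* Write $t=v_i$. We show by induction that the process passes through stages $j=1,\dots,M$. Stage $j$ begins with $(i,j,+)$ at $(u,t)=Q_{j-1}+O(\theta)$. It alternates between $(i,j,+)$ and $(i,j,-)$, stays within $O(\theta)$ of $[Q_{j-1},Q_j]$, and ends at $Q_j+O(\theta)$.

First consider the effect of the alternation. The residuals of the pair sum to $\theta G_j(u,t)$. After each step one of them is zero, and the other equals $\theta G_j$. Near the segment, $G_j\ge u_M/2$ by (9). The first step moves $(u,t)$ by $O(\theta^2)$, and each following pair of steps moves it by
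$$-\tfrac12\theta^2G_j\,(\nabla g_j^++\nabla g_j^-)+O(\theta^4)=\theta^2G_j\cdot(-1,\eta_j)+O(\theta^4).$$
The segment is thus traversed in $O(\theta^{-2})$ steps, with an additional transverse error $O(\theta^2)$.

The remaining unknowns move along $\nabla H_{ij}$. Their net displacement is $O(\theta)$, because $H_{ij}$ remains $O(\theta)$. In particular, $w$ and $y$ change by $O(\theta^2)$ in stage 1, and do not change in later stages.

Next we bound the competing residuals during stage $j$. The bounds below are for residuals divided by $\theta$, and hold up to $O(\theta)$.

- The inequalities (10) give at most $u$. This was true when the trigger was selected, and $w,y$ have since changed by $O(\theta^2)$.
- The inequalities $(i',j',\pm)$ with $i'\ne i$ give at most $u$, since $v_{i'}=0$ and $H_{i'j'}=O(\theta^2)$.
- For $j'>j$ we have $H_{ij'}=0$. So $(i,j',-)$ gives at most $u$, and $(i,j',+)$ gives $\Theta-\delta(t-t_{j'-1})^2$.
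- For $j'<j$, both members of pair $(i,j')$ gave at most $\Theta(Q_{j'})$ when their stage ended. Since then $H_{ij'}$ has not changed, and $t\ge t_{j'}-O(\theta)$. They therefore give at most
$$\Theta(Q_{j'})+(u-u_{j'})+2\delta t_{j'}(t-t_{j'})=\Theta-\delta(t-t_{j'})^2.$$

Note that $u=\Theta-\delta(t-t_0)^2$. Thus every competitor except $(i,j+1,+)$ is bounded by $\Theta-\delta(t-t_l)^2+O(\theta)$ for some $l\ne j$. By (9), the function $G_j-\Theta+\delta(t-t_l)^2$ has a positive minimum on $[Q_{j-1},Q_j]$. None of these competitors is selected.

For $j<M$, the inequality $(i,j+1,+)$ has residual $\theta g_{j+1}^+$. The affine function $G_j-g_{j+1}^+$ vanishes at $Q_j$ and has a negative derivative in the direction $(-1,\eta_j)$. Hence this inequality is first selected at $Q_j+O(\theta)$, and stage $j+1$ begins. For $j=M$ there is no such competitor, and we end the stage when $u$ first falls below $u_M$. The induction is complete.

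At the end of stage $M$ we have $u=u_M+O(\theta)$ and $v_i=\kappa+O(\theta)$, and all other coordinates are $O(\theta)$. By (12) and Corollary 1, whatever the later steps are,
$$\|x^*-\kappa e_i\|\le u_M+O(\theta)<\sqrt{1-2\kappa^2}.$$
This proves Lemma 3, and with it Theorem 3. ∎

**Remark 1.** The value $c=1/\sqrt2$ itself is not decided here. The numbers $m$ and $\nu$ in our construction grow as $c$ approaches this value, and we have not tried to make them small.

**Remark 2.** Theorem 3 is a worst-case statement about the exact process. The machine's memory is stored in the growing number of digits of the iterates. No claim is made about the process with rounding or about random data.

We conclude with three applications.

**I. The subgradient method.** Let $f=\max(0,r_1,\dots,r_m)$ have minimum $0$. Polyak's method [16] is
$$x_{n+1}=x_n-f(x_n)\,g_n/\|g_n\|^2,$$
stopped when $f(x_n)=0$. If $g_n$ is the gradient of an active affine piece, this is the residual rule. By Theorems 2 and 3, its limit can be located in polynomial time to within $c$ times the initial distance to the minimizers when $c>1/\sqrt2$. For $c<1/\sqrt2$, deterministic algorithms need exponential time.

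**II. Linear programming.** In [1] the problem of maximizing $(g,x)$ subject to $Ax\le b$, $x\ge0$ is solved by projecting onto the inequalities
$$Ax\le b,\quad x\ge0,\quad A^{\mathsf T}z\ge g,\quad z\ge0,\quad(g,x)\ge(b,z).$$
For a solvable rational program, Theorems 1 and 2 apply directly to the optimal pair found in this way.

Theorem 3 also holds within this class, already for $g=0$. By Corollary 1, the trajectories and nearest solutions of the instances $I(\sigma)$ lie in a fixed ball. Translate that ball into the positive orthant, and start with $z=0$. The added inequalities are never violated, and $d$ is unchanged.

**III. A complete problem in fixed dimension.** Fix either greedy rule. Consider instances with $d\le2$ for which it is promised that the first coordinate of $x^*$ either exceeds $1/2$ for all ways of breaking ties, or is below $1/4$ for all of them. *For suitable fixed $m$ and $\nu$, distinguishing the two cases is EXPTIME-complete.*

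Membership follows from Corollary 2. For hardness, pad an EXPTIME-complete language so that a machine decides its long words within $2^n$ steps, with halting states $1$ for acceptance and $2$ for rejection. Apply Lemma 3 with $\kappa=7/10$, for which $\sqrt{1-2\kappa^2}<0.15$.

The closest earlier results known to us concern other algorithms. Fearnley and Savani [17] proved that determining the solution returned by the simplex method with Dantzig's rule is PSPACE-complete. Related PSPACE-hardness results are known for online gradient descent [18] and for Wolfe's method [19]. Piecewise affine simulation of machines is used in [20] to prove EXPTIME-hardness for linear constraint loops. For greedy projection, the theorems above give an unconditional lower bound for approximating the limit, together with the exact error threshold above which the problem becomes polynomial.
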